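# Convex MINLPs with analytic factorable constraints have exact convex reformulations with blocks of size three

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition methods for convex mixed-integer nonlinear programming (MINLP) need a model with small convex blocks. Splitting a factorable function into its intermediate expressions gives small blocks, but usually destroys convexity. This paper shows that both properties can be obtained together for analytic data. Suppose that the linear constraints define a polytope, and that the nonlinear constraint functions are convex on it and are built from sums, products and univariate real analytic functions. Then the continuous feasible set is exactly the projection of a set described by linear constraints and finitely many three-dimensional convex cones. No integer variable is added, and the Hessians may be singular. This is an existence result: the number of blocks is not estimated, and the cones need not be semialgebraic.

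**Keywords** Convex MINLP · Decomposition method · Block-separable reformulation · Factorable function · Cone lift

## 1 Introduction

Decomposition algorithms for convex MINLP work on models whose nonlinear constraints lie in small convex blocks, tied together by linear constraints. The outer approximation algorithm DECOA of Muts, Nowak and Hendrix [15] is of this kind. Its authors point out a conflict in obtaining such a model. A factorable problem can be cut into small blocks by adding variables, but the new constraints may be nonconvex. DECOA therefore takes the connected components of the Hessian adjacency graph as blocks. This keeps convexity, but gives no decomposition when the graph is connected. We ask whether the conflict can be avoided.

### 1.1 Known results

#### 1.1.1 Reformulations of convex MINLP

Splitting a sum of convex terms can greatly strengthen outer approximations [10,22]. Lubin et al. [13] automate this with conic formulations, when convexity follows from composition rules. Griewank and Toint [8] showed that a convex partially separable function cannot always be rewritten with convex element functions.

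#### 1.1.2 Lifts over small cones

Exact extended formulations correspond to factorizations of slack functions [7,23]. Small cones do not always suffice. The positive semidefinite cones cannot all be lifted to products of cones of bounded dimension [18], see also [1,6]. The squared distance to such a cone is convex and continuously differentiable, so the regularity assumed in [15] gives no universal block size.

Helton and Nie [9] obtained semidefinite lifts under curvature or sum-of-squares hypotheses. The closest earlier result is due to Scheiderer [20]: a compact convex semialgebraic set whose boundary is Nash-smooth with strictly positive curvature has a second-order cone lift. His theorem covers neither transcendental constraints nor vanishing curvature.

### 1.2 The new result

Call a function *analytic factorable* on a polytope $P$ if it is computed from the variables by finitely many sums, products and univariate functions, each real analytic on a neighbourhood of the values of its argument on $P$. This includes polynomials of any degree, $\exp$ and $\sin$. It includes $\log t$, $1/t$ and $t^p$ where the argument stays positive.

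We prove that finitely many such constraints, convex on $P$, have an exact convex reformulation with blocks of size three (Theorem 2). No convexity of subexpressions is assumed. Among conic blocks, three is optimal, because closed convex cones in the plane are polyhedral.

The proof uses Scheiderer's tensor evaluation [19]. It removes one scale of degeneracy at a time, following the normalization of sections in [3] and the weighted homogeneous models of [21]. Two further constructions pack infinitely many scales into a fixed number of variables, in the spirit of Kolmogorov's superposition theorem [12]. One handles cancellation between transcendental terms (Lemma 2). The other makes the block size independent of the order of degeneracy (Lemma 5).

### 1.3 Outline of the paper

Section 2 reduces the problem to a decomposition of the Bregman divergence. Section 3 treats factorable functions and two basic kernels. Section 4 introduces sections and certificates. The main result is proved in Sect. 5, and Sect. 6 concludes.

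## 2 Block-separable reformulation of MINLP

We consider

$$\min c^Tx\quad\text{s.t.}\quad x\in P,\quad g_j(x)\le 0,\ j\in[m],\quad x_i\in\mathbb Z,\ i\in I, \tag{1}$$

where $P\subset\mathbb R^n$ is a polytope. A set has a *3-block lift* if it equals

$$\{x:\ \exists\, w_1,\dots,w_K\ \text{ with }\ (x,w)\in Q,\ w_k\in C_k\}, \tag{2}$$

where $Q$ is a polytope and the $C_k\subset\mathbb R^3$ are closed convex cones. Such lifts are preserved by finite intersections, affine slices and projections. They are also preserved by convex hulls of finite unions: as in [2], put $x=\sum_i x^i$ with $(x^i,w^i)\in\lambda_iQ_i$ and $\lambda$ in the standard simplex.

A *kernel* on $X\times Y$ is a function $\sum_{i=1}^r a_i(x)b_i(y)$, and the least possible $r$ is its *rank*. Let $\mathcal K_3$ be the set of finite sums of nonnegative kernels of rank at most three. Through Sect. 3, $k\preceq l$ means $l-k\in\mathcal K_3$.

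A primed quantity is always a function of $y$, and $\Delta a=a-a'$. A *difference* is a kernel $a-b'$. A *weight* is a kernel $ab'$ with $a,b\ge0$. Positive semidefinite quadratic forms in differences lie in $\mathcal K_3$, and $\mathcal K_3$ is closed under multiplication by weights. Using indicator functions as weights, membership in $\mathcal K_3$ can be checked on a finite cover by product sets.

The identity

$$2(\epsilon C+ab')=(\epsilon+a)(C+b')+(\epsilon-a)(C-b') \tag{3}$$

shows that a kernel with continuous factors which is positive at a point is a sum of weights near that point, cf. [19]. If $\lambda\pm\alpha$ are sums of weights, then

$$\pm k\preceq E\quad\Longrightarrow\quad \pm\alpha k\preceq\lambda E, \tag{4}$$

because $2(\lambda E+\alpha k)=(\lambda+\alpha)(E+k)+(\lambda-\alpha)(E-k)$.

The *Bregman divergence* of $f$ is the kernel $D_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$. Direct calculation gives

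$$(\Delta\Psi)^2=D_{\Psi^2}-2\Psi' D_\Psi . \tag{5}$$

**Lemma 1** *Let $f$ be continuously differentiable near $P$, and let $D_f\in\mathcal K_3$ on $P\times P$. Then $\{(x,\tau):x\in P,\ f(x)\le\tau\le T\}$ has a 3-block lift for every $T$.*

*Proof* We adapt [7,23]. Write $D_f=\sum_k a_k(x)^Tb_k(y)$ with nonnegative terms and $a_k,b_k\in\mathbb R^3$. Each term is bounded, so $a_k$ is bounded if we use a factorization of minimal rank, padded with zeros. Let $C_k$ be the closed convex cone generated by $a_k(P)$. Impose $x\in P$, $\tau\le T$, $\tau_0\ge0$, $w_k\in C_k$, large variable bounds, and

$$\tau-f(y)-\nabla f(y)^T(x-y)=\tau_0+\sum_k w_k^Tb_k(y),\qquad y\in P .$$

These equations are linear, so finitely many of them suffice. If $f(x)\le\tau$, they hold with $w_k=a_k(x)$ and $\tau_0=\tau-f(x)$. Conversely, the equation for $y=x$ gives $\tau\ge f(x)$. □

## 3 Factorable functions and basic kernels

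### 3.1 A class closed under divided differences

A function is *$C^s$-factorable* at $x_0$ if, near $x_0$, it is a component of the implicit function $w(x)$ defined by a square system

$$E_i(x,w):=\sum_j\phi_{ij}\big(\lambda_{ij}(x,w)\big)=0 \tag{6}$$

with invertible Jacobian in $w$. Here the $\lambda_{ij}$ are linear forms and $\phi_{ij}\in C^s(\mathbb R)$. Concatenating systems shows that this property is preserved by sums, compositions and implicit functions. Products are covered by polarization.

Let $\mathcal F$ be the class of real analytic functions on open sets that are $C^s$-factorable at every point, for every finite $s$. It contains all analytic factorable functions. Allowing nonanalytic $\phi_{ij}$ is what makes the next lemma possible.

**Lemma 2** *Let $s\ge1$, $N=3(s+1)^2$ and $\phi\in C^{N+s}(\mathbb R)$. The divided difference $(\phi(y+h)-\phi(y))/h$, extended continuously, is $C^s$-factorable at every point $(y,h)$.*

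*Proof* Only $h=0$ needs an argument. After a translation we work near $(3/2,0)$. Put
$$R_\phi(y,h)=\phi(y+h)-\sum_{i\le N}\phi^{(i)}(y)h^i/i! .$$
It suffices to treat $R_\phi/h$.

Take smooth partitions of unity $\sum_k\omega(2^k|h|)=1$ for $h\ne0$ and $\sum_j\chi(2^ky-j)=1$, with $\omega$ supported in $[1/2,2]$ and $\chi$ in $[-1,1]$. Only large $k$, and $j$ with $|2^{-k}j-3/2|\le1/4$, matter. Fix residue classes of $k$ modulo 3 and of $j$ modulo 9, and let $\beta_k(y)=\sum_j\chi(2^ky-j)$ over this class.

For each $j$ in the class, subtract from $\phi$ its Taylor polynomial of degree $N$ at $2^{-k}j$. Multiply the result by a fixed smooth function of $2^ky-j$ that equals one on $[-3,3]$ and vanishes outside $[-4,4]$. The sum $g_k$ of these functions satisfies $g_k^{(i)}=O(2^{-k(N+1-i)})$ for $i\le N+s$. Since $R$ annihilates polynomials of degree at most $N$,

$$\omega(2^k|h|)\,\beta_k(y)\,R_\phi/h=\omega(2^k|h|)\,\beta_k(y)\,R_{g_k}/h .$$

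Expand the right side, writing $h^ig_k^{(i)}=(2^kh)^i\,2^{-ki}g_k^{(i)}$. We obtain $N+2$ products $a_k(h)b_k(y)c_k(y+h)$, where a fixed cutoff serves as $c_k$ if none is present. The factor $a_k$ is supported in $2^{-k-1}\le|h|\le2^{-k+1}$, and $b_k,c_k$ are supported in $[1,2]$. The product of the three $C^s$-norms is $O(2^{-k(N-3s)})$. After moving constants between the factors, each norm is $O(2^{-k(s^2+s+1)})$.

There is a $C^s$ function $\sigma$ that equals $2^{-k(s+1)}$ on the support of $a_k$, for all $k$ in the class. The series

$$a=\sum_k a_k,\qquad b(t)=\sum_k b_k(2^{k(s+1)}t),\qquad c(t)=\sum_k c_k(2^{k(s+1)}t)$$

converge in $C^s$, and the terms of each have disjoint supports. Hence

$$\sum_k a_k(h)b_k(y)c_k(y+h)=a(h)\,b\big(\sigma(h)y\big)\,c\big(\sigma(h)(y+h)\big).$$

Summing over the finitely many products and classes proves the claim. □

**Lemma 3** *The class $\mathcal F$ contains the polynomials. It is closed under composition, implicit functions, partial derivatives, and the division $\Phi\mapsto(\Phi(x)-\Phi(x^0))/x_1$, where $x^0=(0,x_2,\dots,x_n)$.*

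*Proof* The derivatives of $w$ solve the linear system obtained by differentiating (6), which costs one order of smoothness. For the division, consider a point with $x_1=0$. Subtract (6) at $x^0$ from (6) at $x$ and divide by $x_1$. This gives a linear system for $(w(x)-w(x^0))/x_1$, whose matrix at the base point is the Jacobian of (6). Its coefficients are combinations of divided differences of the $\phi_{ij}$, so Lemma 2 applies. □

### 3.2 Two basic kernels

We use two types of real kernels.

- **Type A:** $D_\Phi$ on a compact cube, where $\Phi\in\mathcal F$ has positive definite Hessian on the cube.
- **Type B:** a finite sum $\kappa(v,v')=\sum_\theta\kappa_\theta v^\theta v'^{\,2-\theta}$ with rational $\theta\in[0,2]$, such that $\kappa\ge\eta(v-v')^2$ for all $v,v'\ge0$ and some $\eta>0$.

**Lemma 4** *Kernels of type A belong to $\mathcal K_3$.*

*Proof* The argument parallels [20]. Off the diagonal, $D_\Phi$ is positive and hence locally a sum of weights. By compactness it suffices to work near a point $(x_0,x_0)$. Below, $\eta>0$ is arbitrary and the neighbourhood depends on $\eta$.

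If a univariate $C^2$ function $\phi$ has vanishing second derivative at the base point, then $\eta t^2\pm\phi(t)$ is locally convex. Its divergence has rank at most three, so $\pm D_\phi\preceq\eta(\Delta t)^2$. If instead $\phi$ and its first derivative vanish there, (4) and (5) give $(\Delta\phi)^2\preceq\eta(\Delta t)^2$.

Let $\Phi=w_1$ in (6) with $s=2$, and put $Z=(x,w(x))$. Choose continuous multipliers $\mu_i(y)$ such that $w_1+\sum_i\mu_iE_i$ has zero $w$-gradient at $Z'$. Since $\Delta E_i=0$,

$$D_\Phi=\sum_{i,j}\mu_i(y)\,D_{\phi_{ij}}\big(\lambda_{ij}(Z),\lambda_{ij}(Z')\big).$$

Splitting off the quadratic parts gives $D_\Phi\succeq q(\Delta Z)-\eta|\Delta Z|^2$. Here $q$ is a fixed quadratic form. On the tangent space of the graph it equals $\frac12\nabla^2\Phi(x_0)$, so it is positive definite there.

Let $L_i$ be the differential of $E_i$ at the base point. The tangent space is the common kernel of the $L_i$, so $q+C\sum_iL_i^2$ is positive definite for some $C$. Moreover, $L_i(\Delta Z)=-\sum_j\Delta\tilde\phi_{ij}$, where $\tilde\phi_{ij}$ is $\phi_{ij}$ minus its tangent. Thus $L_i(\Delta Z)^2\preceq\eta|\Delta Z|^2$. For small $\eta$ we obtain $D_\Phi\succeq0$. □

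**Lemma 5** *Kernels of type B belong to $\mathcal K_3$.*

*Proof* We have $\kappa_0,\kappa_2>0$, and the cases $v=0$ and $v'=0$ give weights. Share the two extreme terms equally among the middle terms, if there are any. This writes $\kappa$ as a sum of trinomials that are nonnegative when $v/v'\notin[1/C,C]$, for some $C$.

For $\sigma,\sigma'>0$ with $\sigma/\sigma'\in\Lambda^{\mathbb Z}$, put $e_\theta=\sigma^\theta\sigma'^{\,2-\theta}-\sigma\sigma'$. Fix $0<\epsilon<1$ and consider

$$\epsilon e_2+e_\theta,\quad \epsilon e_0-e_\theta\quad(0<\theta<1),\qquad\quad \epsilon e_0+e_\theta,\quad\epsilon e_2-e_\theta\quad(1<\theta<2).$$

These trinomials vanish at $\sigma=\sigma'$ and have positive extreme coefficients. They are therefore nonnegative for large $\Lambda$. The same holds for $\alpha e_0+\beta e_2=(\sigma-\sigma')(\beta\sigma-\alpha\sigma')$ if $\alpha,\beta>0$ and $\alpha/\beta\in[1/\Lambda,\Lambda]$.

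Given a compact set of coefficient vectors with $c_0,c_2>0$, we can thus choose $\epsilon$ and then $\Lambda$ so that $\sum c_\theta e_\theta\in\mathcal K_3$ for all of them. Fix $\Lambda$ for a compact neighbourhood of the vectors $(\kappa_\theta\ell^\theta)_\theta$ with $1/C\le\ell\le C$.

The group $\mathbb R_{>0}/\Lambda^{\mathbb Z}$ is compact, so it suffices to treat $v$ and $v'$ near two given classes. If the ratio of the classes has no representative in $[1/C,C]$, the first decomposition applies. Otherwise write $v=\sigma a$ and $v'=\sigma'b'$, with $\sigma/\sigma'\in\Lambda^{\mathbb Z}$, $a$ near a point of $[1/C,C]$, and $b$ near 1. Then

$$\kappa(v,v')=\sigma\sigma'\kappa(a,b')+\sum_\theta\kappa_\theta a^\theta b'^{\,2-\theta}e_\theta .$$

Locally, $\kappa(a,b')$ is either positive or a positive kernel times $(a^{1/N}-b'^{1/N})^2$, where $N$ is a common denominator of the exponents. So the first term lies in $\mathcal K_3$.

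The coefficient vector of the second term stays inside a small simplex of constant vectors for which the sum lies in $\mathcal K_3$. Its barycentric coordinates are positive kernels with continuous factors, and hence are locally sums of weights. □

## 4 Sections and certificates

### 4.1 Non-archimedean fields

Let $\mathbb R_{\mathcal F}$ be the real field with the restrictions of the functions in $\mathcal F$ to compact boxes. It is a reduct of the o-minimal structure $\mathbb R_{\rm an}$. Unless stated otherwise, *definable* and *model* refer to $\mathbb R_{\mathcal F}$. We use two published results.

**(M1)** [16,17] For a class of analytic functions with the closure properties of Lemma 3, every definable function is given piecewise by terms in the restricted functions, the field operations and $N$-th roots. Hence a subfield of a model that is closed under these operations is an elementary substructure.

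**(M2)** [5, Sects. 2–3] For a divisible ordered abelian group $\Gamma$, the Hahn field $\mathbb R((t^\Gamma))$ is a model of the theory of $\mathbb R_{\rm an}$. Analytic germs are evaluated by their Taylor series, and inclusions of models are elementary. Every model of this theory containing $F=\mathbb R((t^{\Gamma_F}))$ embeds over $F$ in a Hahn field. A given positive element with valuation outside $\Gamma_F$ can be sent to some $t^\alpha$.

An element is *bounded* if its modulus is below some real number. Its standard part is then written $\bar a$. We write $a\lesssim b$ if $|a|\le Cb$ for a real $C$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b$ is infinitesimal. The constants $C,\eta,\lambda$ are always real.

Let $F\subset H$ be Hahn fields. Every finite-dimensional $F$-subspace of $H$ has a *separated basis*, meaning one whose valuations lie in distinct cosets of $\Gamma_F$. To obtain it, choose any nonzero element, cancel the part of all other elements supported in the coset of its valuation, and repeat.

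Suppose $u=t^\alpha$ with $\alpha\notin\Gamma_F$. Let $\hat F_1$ be the Hahn field with value group $\Gamma_F+\mathbb Q\alpha$. A *$u$-monomial* is an element $cu^\theta$ with $c\in F$ and $\theta\in\mathbb Q$.

**Lemma 6** *There is an elementary substructure $F_1$ of $\hat F_1$, containing $F$ and $u$, in which every bounded element has the form $\Phi(\mu)$. Here $\Phi\in\mathcal F$ is a germ at zero and $\mu$ is a tuple of infinitesimal $u$-monomials.*

*Proof* We use the truncation method of [4,14]. The elements $\Phi(\mu)$ form a ring $R$ that contains all bounded $u$-monomials and is closed under germs in $\mathcal F$. Let $a_{\ge\delta}$ be the part of the series $a$ with exponents at least $\delta$. Call $a\in R$ *split* if $t^{-\delta}a_{\ge\delta}\in R$ for all $\delta\ge0$. Bounded $u$-monomials are split, and so are sums of split elements.

Let $a,b$ be split and fix $\delta$. For $\beta$ in the support of $a$, consider the least exponent of $b$ that is at least $\delta-\beta$, where it exists. It is nonincreasing in $\beta$, so it takes finitely many values. Hence $(ab)_{\ge\delta}$ is a finite sum of products of a segment of $a$ and a tail of $b$, whose first exponents add up to at least $\delta$. Thus $ab$ is split.

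We show that every $\Phi(\mu)$ is split, by induction on the order types of the supports of the $\mu_i$. Let $\delta>0$ and $\Phi(\mu)_{\ge\delta}\ne0$. Then $\delta\le N\beta$ for an integer $N$ and an exponent $\beta$ of some $\mu_i$. Put $\epsilon=(\mu_i)_{\ge\beta}$, and obtain $\mu^0$ by deleting this tail from $\mu_i$. By Lemma 3,

$$\Phi(\mu)=\sum_{j<N}\Phi_j(\mu^0)\epsilon^j+\epsilon^N\Psi(\mu^0,\epsilon),\qquad \Phi_j,\Psi\in\mathcal F .$$

The sum is split by induction, and $t^{-\delta}\epsilon^N$ is a bounded $u$-monomial. This completes the induction.

Every nonzero element of $R$ is therefore a power of $t$ times a unit of $R$. So $R$ is the ring of bounded elements of its fraction field $F_1$. This field is closed under the operations in (M1). □

### 4.2 Sections

Until the end of Sect. 5.3, $f\in\mathcal F$ is convex on a full-dimensional polytope $P$, and $D=D_f$. We assume that $P$ is *small*: $f$ extends holomorphically to a neighbourhood of all points $z+A\zeta$, where $z\in P$, the columns of $A$ lie in $P-P$, and $\zeta\in\mathbb C^n$ has $|\zeta_i|\le2$.

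In any model, define the *section* $S(z,r)=\{x\in P:D(x,z)\le r^2\}$. By convexity, for $\ell\ge1$,

$$S(z,r)-z\ \subset\ S(z,\ell r)-z\ \subset\ \ell^2\big(S(z,r)-z\big). \tag{7}$$

For $r>0$, a *frame* is an invertible matrix $A$ whose columns generate the same module over the bounded elements as $S(z,r)-z$. Choosing columns in $S(z,r)-z$ with maximal $|\det A|$ gives a frame with $S(z,r)\subset z+A[-1,1]^n$. By (7), comparable radii have the same frames.

**Lemma 7** *Let $A$ be a frame of $S(z,r)$.*

(a) *The function $G(\xi)=r^{-2}D(z+A\xi,z)$ has bounded derivatives of order at most two on $A^{-1}(S(z,r)-z)$.*

(b) *For $a,b\in S(z,r)$, we have $|A^T(\nabla f(a)-\nabla f(b))|^2\lesssim r^2D(a,b)$.*

(c) *For all $a,b,z\in P$, we have $D(a,b)\lesssim D(a,z)+D(b,z)$. In particular, $D(a,b)\asymp D(b,a)$.*

*Proof* It suffices to find uniform constants over $\mathbb R$ for frames of maximal determinant. They transfer to every model, and other frames differ by bounded matrices with bounded inverse.

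Write $g_p(\zeta)=D(z+A\zeta,z)=\sum_\nu a_\nu(p)\zeta^\nu$, where $p=(z,A)$ ranges over a compact set. Near any parameter, finitely many $a_{\nu_j}$ generate the ideal of all the germs $a_\nu$. On a suitable polydisc, bounded members of this ideal are combinations of the generators with proportionally bounded coefficients [11, Sect. 6.3]. With Cauchy's estimate this gives
$$|a_\nu(p)|\le C2^{-|\nu|}\max_j|a_{\nu_j}(p)| .$$

So the nonzero $g_p$, divided by this maximum, form a relatively compact family in $C^2([-1,1]^n)$. All its limits are nonzero analytic functions. The $C^2$-norm of $g_p$ is therefore at most a constant times its maximum on the standard simplex. For a frame of maximal determinant, this maximum is at most $r^2$. This proves (a).

Part (c) follows by letting $r^2$ decrease to $D(a,z)+D(b,z)$. For (b), the Hessian of $G$ averaged over a segment is positive semidefinite and bounded. Hence $|\Delta\nabla G|^2\le C\,\Delta\xi^T\Delta\nabla G$, and the right side is $Cr^{-2}(D(a,b)+D(b,a))$. □

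### 4.3 Certificates

Let $F\prec H$ be models. In $H\otimes_FH$, unprimed quantities are read in the first factor and primed ones in the second. A definable kernel and two points $x,y$ over $H$ determine a tensor.

Let $\mathcal A$ be the ring generated by the bounded elements of both factors. Multiplication followed by the standard part gives a homomorphism $\alpha\mapsto\bar\alpha$ from $\mathcal A$ to $\mathbb R$. Its kernel is denoted by $\mathfrak m$. Weights and differences are now formed from bounded elements.

An *atom* is a weight times a real kernel of type A or B, evaluated at bounded arguments in its domain. Weights and weighted squares of differences are atoms. **From now on, $k\preceq l$ means that $l-k$ is a sum of atoms.** The following rules come from (3)–(5) and the definition of type A.

**(K1)** An element of $\mathcal A$ with positive standard part is a sum of weights. If $\pm k\preceq E$ and $\alpha\in\mathcal A$, then $\pm\alpha k\preceq\lambda E$ for all $\lambda>|\bar\alpha|$.

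**(K2)** Let $\psi,\psi'$ have a common standard part $p$, and let $\Psi\in\mathcal F$ be defined near $p$. Then $\pm D_\Psi\preceq\lambda|\Delta\psi|^2$ if $2\lambda>\|\nabla^2\Psi(p)\|$, and $(\Delta\Psi)^2\preceq\lambda|\Delta\psi|^2$ if $\lambda>|\nabla\Psi(p)|^2$.

A *certificate* for a definable kernel on definable sets $X\times Y$ over $F$ expresses it as a finite sum of atoms. Their weights and arguments are functions of $x$ or of $y$, bounded by one real constant.

**Lemma 8** *The existence of a certificate is invariant under elementary extension of $F$. A certificate exists if and only if, for all $H\succ F$, $x\in X(H)$ and $y\in Y(H)$, the tensor is a sum of atoms. The latter property depends only on the two separate types of $x$ and $y$ over $F$.*

*Proof* This is a relative version of the criterion in [19]. An identity $a(x)^Tb(y)=0$ holds on $X\times Y$ exactly when some subspace $U\subset F^r$ contains all $a(x)$ and is orthogonal to all $b(y)$. Likewise, $\sum a_i\otimes b_i=0$ exactly when $a\in U\otimes H$ and $b\in U^\perp\otimes H$ for some $U\subset F^r$.

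Fix the real kernels and bounds of a proposed certificate, and move all terms to one side. Let $X_U$ be the set of $x$ for which weights and arguments can be chosen so that the resulting vector $a$ lies in $U$. Define $Y_U$ similarly with $U^\perp$. These sets are definable.

A certificate of this form exists exactly when $X\subset X_U$ and $Y\subset Y_U$ for some $U$, which is a first-order statement. A tensor identity of this form exists exactly when $(x,y)\in X_U\times Y_U$ for some $U$ over $F$. If every pair has a tensor identity, the compactness theorem gives a finite cover by such products. Indicator weights join their certificates. □

## 5 Proof of the main result

**Proposition 1** *Let $F$ be a Hahn field, and let $S_*=S(z_*,r_*)$ be a section over $F$ with frame $A_*$. Put $\gamma_*(x)=r_*^{-2}A_*^T(\nabla f(x)-\nabla f(z_*))$. For every definable $X\subset S_*$ there is a real $\eta>0$ such that $r_*^{-2}D-\eta|\Delta\gamma_*|^2$ has a certificate on $X\times S_*$.*

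The proof occupies Lemmas 9–14. We use induction on $\dim X$, for all fields and sections at once. Dividing $f$ by $r_*^2$, we write $r_*=1$. By (M2) and the compactness argument of Lemma 8, it suffices to fix a Hahn field $H\supset F$ and points $x\in X(H)$, $y\in S_*(H)$, and to prove

$$D\succeq\eta|\Delta\gamma_*|^2\quad\text{for some }\eta>0. \tag{8}$$

The smallest $\eta$ in a finite cover then works throughout. For $z\in P(F)$ we have the tensor identity

$$D=D(x,z)+D(z,y)-(\nabla f(y)-\nabla f(z))^T(x-z). \tag{9}$$

### 5.1 Choice of a centre

**Lemma 9** *There is $z\in S(z_*,2)$ over $F$ such that $u=D(x,z)^{1/2}$ is infinitesimal, and is either zero or has valuation outside $\Gamma_F$.*

*Proof* Write $x=z_0+\sum s_ie_i$, where $z_0,e_i\in F^n$ and $1,s_1,\dots,s_k$ is a separated basis with $s_i>0$. The polyhedron $\{\epsilon\ge0:z_0+\sum\epsilon_ie_i\in P\}$ is defined over $F$ and contains $s$. So $s$ dominates a convex combination of its vertices. The vertex $\epsilon$ with the largest coefficient satisfies $\epsilon_i\lesssim s_i$. Since $\epsilon_i\in F$, in fact $\epsilon_i\ll s_i$. Put $z=z_0+\sum\epsilon_ie_i$.

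Suppose $x\in S(\tilde z,r)$, where $\tilde z$ and $r>0$ are over $F$, and let $A$ be a frame over $F$. The vector

$$A^{-1}(x-\tilde z)=A^{-1}(z-\tilde z)+\sum(s_i-\epsilon_i)A^{-1}e_i$$

is bounded. Its terms have valuations in distinct cosets, so $A^{-1}(x-z)$ is infinitesimal. By Lemma 7(a), the segment from $x$ to $z$ cannot leave $S(\tilde z,2r)$, and $D(x,z)\ll r^2$. Taking $\tilde z=z_*$ gives the first assertions. Taking $\tilde z=z$ excludes $u\asymp r$ with $0<r\in F$. □

**Lemma 10** *Either (8) holds, or there is $z\in S(z_*,2)$ over $F$ such that $u=D(x,z)^{1/2}$ and $u'=D(y,z)^{1/2}$ are positive infinitesimals with valuations outside $\Gamma_F$ that define the same cut in $F$.*

*Proof* By (K1), (8) holds if there is a bounded $r>0$ in one tensor factor such that $D(x,y)\asymp r^2$ in $H$, while $r^{-2}D$ and the entries of $r^{-1}\Delta\gamma_*$ lie in $\mathcal A$. To check the last condition, we use $\gamma_*(a)-\gamma_*(z)\lesssim D(a,z)^{1/2}$ from Lemma 7(b).

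Let $z,u$ and $\tilde z,\tilde u$ be given by Lemma 9 for $x$ and $y$, and put $\rho=D(\tilde z,z)^{1/2}\in F$. If $u,\tilde u\ll\rho$, take $r=\rho$ and expand (9) in a frame of $S(z,\rho)$. Otherwise $\rho\ll\max(u,\tilde u)$, or all three vanish. By Lemma 7(c), the centre belonging to the smaller of $u,\tilde u$ can then serve for both points without changing the valuations. Call it $z$.

If $u=u'=0$, both sides of (8) vanish. It remains to treat the cases in which some $\rho\in F$ lies between $u$ and $u'$. Take $r=\max(u,u')$. The smaller of the two is then $\ll r$, so $D(x,y)\asymp r^2$. Since $\rho$ can be moved across the tensor sign, only the scalar product in (9) needs attention.

Suppose $u\le\rho\le u'$. A simplex of maximal volume in $S(z,\rho)$, within its affine hull and with vertex $z$, gives $x-z=\sum\xi_i(p_i-z)$. Here $|\xi_i|\le1$ and $p_i\in S(z,\rho)$ are over $F$. Each $(\nabla f(y)-\nabla f(z))^T(p_i-z)$ is $\lesssim u'^2$, as required.

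Suppose $u'\le\rho\le u$. If $\rho=0$, the scalar product vanishes. Otherwise let $A$ be a frame of $S(z,\rho)$ over $F$. Then $\rho^{-2}A^T(\nabla f(y)-\nabla f(z))$ is bounded, and $\rho^2A^{-1}(x-z)\lesssim u^2$ by (7). □

If $\dim X=0$, then $x\in F^n$, so the second alternative is impossible. This starts the induction.

### 5.2 The leading form

Assume the second alternative of Lemma 10. By o-minimality, $u$ and $u'$ have the same type over $F$. We *align* the points: replacing $y$ by a conjugate and using (M2), we make $u$ and $u'$ the same element $t^{\alpha}$, read in the two factors.

Choose a $\mathbb Q$-linear map $\chi$ from the value group of $H$ to $\mathbb Q$, with $\chi(\Gamma_F)=0$ and $\chi(\alpha)=1$. For real $\ell>0$, define termwise

$$\sigma_\ell t^\beta=\ell^{\chi(\beta)}t^\beta,\qquad \partial t^\beta=\chi(\beta)t^\beta .$$

Then $\sigma_\ell$ is an automorphism of the model that fixes $F$. The map $\partial$ is an $F$-linear derivation that obeys the analytic chain rule. It satisfies $\partial u=u$ and $\partial a\lesssim|a|$, and it sends bounded elements to infinitesimals. On tensors it acts on the first factor.

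**Lemma 11** *The section $S(z,u)$ has a frame $A=(u^{\theta_1}e_1,\dots,u^{\theta_n}e_n)$ with $e_i\in F^n$ and rational $\theta_i\in[0,1]$.*

*Proof* By (7), the module $M$ generated by $S(z,u)-z$ is invariant under all $\sigma_\ell$. Choose a frame over $\hat F_1$. Using a separated basis, write a column as $\sum_j s_je_j$ with $e_j\in F^n$, where $s_j/u^{\theta_j}$ has standard part 1 and the $\theta_j$ are distinct.

The matrix $(\sigma_{2^i}s_j/s_j)_{i,j}$ has an invertible Vandermonde matrix as its standard part. Hence each $s_je_j$, and so each $u^{\theta_j}e_j$, lies in $M$. These vectors, taken over all columns, generate $M$. A subset of maximal determinant is a frame.

In this frame, the points of $S(z,\ell u)=\sigma_\ell S(z,u)$ have $i$-th coordinate of modulus at most $C\ell^{\theta_i}$, with $C$ independent of $\ell$. Choose $p\in S(z,u)$ whose $i$-th coordinate is not infinitesimal, and let $\ell\to0$ through real values. Since $\sigma_\ell p\in S(z,u)$, we get $\theta_i\ge0$. By Lemma 7(a), $z+\eta\ell(p-z)\in S(z,\ell u)$ for a fixed $\eta>0$. This gives $\theta_i\le1$. □

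Define the bounded vectors

$$\xi=A^{-1}(x-z),\qquad \gamma=u^{-2}A^T(\nabla f(x)-\nabla f(z)),$$

and define $\xi',\gamma'$ in the same way from $y$. With $b=u^{-2}D(x,z)$ and $d'=u'^{-2}D(z,y)$, identity (9) becomes

$$D=bu^2+d'u'^2-\sum_i\xi_i\gamma_i'\,u^{\theta_i}u'^{\,2-\theta_i}.$$

Replacing the coefficients by their standard parts gives a real form $\kappa$, with

$$D-\kappa(u,u')\in\mathcal W:=\sum_{\theta\in\mathbb Q\cap[0,2]}\mathfrak m\,u^\theta u'^{\,2-\theta}. \tag{10}$$

**Lemma 12** *Either (8) holds, or $u$ and $u'$ can be replaced by comparable elements, definable over $F$ from $x$ and from $y$ respectively, so that $\kappa$ is of type B and*

$$\kappa(1,1)=0,\qquad \bar\gamma=\bar\gamma',\qquad \sum_i\theta_i\bar\xi_i\,\Delta\gamma_i=0. \tag{11}$$

*Proof* The number $\kappa(\ell,1)$ is the standard part of $u^{-2}D(\sigma_\ell x,y)$. By Lemma 7(b), on each bounded interval of $\ell>0$ there is $\eta>0$ with

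$$\kappa(\ell,1)\ge\eta\sum_i\big(\ell^{2-\theta_i}\bar\gamma_i-\bar\gamma_i'\big)^2 . \tag{12}$$

Convexity gives $\bar\gamma^T\bar\xi\ge\bar b>0$, so $\bar\gamma\ne0$. Likewise $\bar\gamma'\ne0$. Thus $\kappa(1,0)=\bar b$ and $\kappa(0,1)$ are positive. By (12), $\kappa(\ell,1)$ has at most one positive zero, which has multiplicity exactly two.

If there is no zero, $\kappa$ remains of type B after subtracting small multiples of finitely many $u^\theta u'^{2-\theta}$. By (K1), these absorb the error in (10). They also absorb a small multiple of $|\Delta\gamma_*|^2$, since the entries of $\Delta\gamma_*$ lie in $\mathcal Au+\mathcal Au'$. So (8) holds.

If there is a zero $\ell_0$, replace $u$ by $u/\ell_0$. The zero moves to 1, $\kappa$ is of type B, and $\bar\gamma=\bar\gamma'$. As the first derivative of $\kappa(\ell,1)$ vanishes at 1, its second derivative there equals

$$\sum_i\theta_i(2-\theta_i)\bar\xi_i\bar\gamma_i>0 .$$

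Replacing $u$ by $\ell u$ multiplies $\gamma_i$ by $\ell^{\theta_i-2}$. By the last inequality, the equation
$$\sum_i\theta_i\bar\xi_i(\ell^{\theta_i-2}\gamma_i-\bar\gamma_i)=0$$
has a simple root $\ell\in H$ infinitely close to 1. Make this replacement. Do the same for $u'$, using $\gamma'$ and the same real coefficients. The standard parts do not change, and (11) follows. □

The new $u,u'$ still define the original cut. We align them again, and redefine $\partial$ and $\hat F_1$ accordingly. Lemma 11, (10) and (11) remain valid, because they depend only on types over $F$.

### 5.3 The induction step

Let $F_1$ be given by Lemma 6, and let $\pi:H\otimes_FH\to H\otimes_{F_1}H$ be the natural map. The element $u\notin F$ is definable over $F$ from $x$. By the exchange property, $x$ lies in an $F_1$-definable set of dimension less than $\dim X$. Both $x$ and $y$ lie in some $S(z,Cu)$.

Apply the induction hypothesis to this section over $\hat F_1$, and descend to $F_1$ by Lemma 8. We obtain $\pi(u^{-2}D)\succeq\eta\,\pi(|\Delta\gamma|^2)$.

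Put
$$\omega=u^{-1}(\gamma_*(x)-\gamma_*(z))=(uA^{-1}A_*)^T\gamma,$$
and define $\omega'$ similarly. By Lemma 7(a), $z+\eta u(p-z)\in S(z,u)$ for some $\eta>0$ and all $p\in S(z_*,2)$. So the matrix $uA^{-1}A_*$, which is over $F_1$, is bounded. By (K1), $\pi(|\Delta\omega|^2)\preceq C\pi(|\Delta\gamma|^2)$.

Reading the resulting sum of atoms over $F$ instead of $F_1$, we obtain a sum of atoms $k_0$ with

$$\pi(D-uu'k_0)=0,\qquad k_0\succeq\eta\big(|\Delta\gamma|^2+|\Delta\omega|^2\big). \tag{13}$$

Its standard part is $\kappa(1,1)=0$, so each of its atoms lies in $\mathfrak m$. Define

$$E=(\Delta u)^2+uu'k_0,\qquad J=\sqrt{uu'}\,\Delta u,$$
$$\mathcal N=\{k:\ \pm k\preceq\eta E\ \text{ for all }\eta>0\}.$$

By (K1), $\mathcal N$ is an $\mathcal A$-module, and it contains $\mathfrak mk$ whenever $\pm k\preceq CE$. Our aim is to show that $D-\kappa(u,u')-uu'k_0\in\mathcal N$.

For a difference $g=\psi-\psi'$ of infinitesimals and any $\lambda>0$, we have

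$$\pm Jg\preceq\lambda uu'g^2+\lambda^{-1}(\Delta u)^2 . \tag{14}$$

To see this, put $s=\sqrt u$ and $h=s\psi-s'\psi'$. Then $sg=h-\psi'\Delta s$, $s'g=h-\psi\Delta s$ and $(\Delta u)^2\succeq2ss'(\Delta s)^2$. The difference of the two sides of (14) thus dominates $ss'$ times the form
$$\lambda h^2\mp2h\Delta s+2\lambda^{-1}(\Delta s)^2,$$
with coefficients perturbed by elements of $\mathfrak m$. This form is positive definite, so (K1) applies.

**Lemma 13** *If $k\in\mathcal W$ and $\pi(k)=\pi(\partial k)=0$, then $k\in\mathcal N$.*

*Proof* Write $\equiv$ for congruence modulo the $\mathcal A$-module of those $l\in\mathcal N$ with $\pi(l)=\pi(\partial l)=0$. Let $s=u^{1/N}$, where $N$ is a common denominator of the exponents involved. Note that

$$(\Delta u)^2=(\Delta s)^2\Big(\sum_{i<N}s^is'^{\,N-1-i}\Big)^2\succeq s^is'^j(\Delta s)^2,\qquad i+j=2N-2. \tag{15}$$

For $0\le\theta\le2$, the form $u^\theta u'^{2-\theta}-uu'-(\theta-1)J$ is divisible by $(\Delta s)^2$. By (15), for $m\in\mathfrak m$,

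$$m\,u^\theta u'^{\,2-\theta}\equiv m\,uu'+(\theta-1)mJ. \tag{16}$$

Let $\mu$ be an infinitesimal $u$-monomial. The geometric sum formula gives $\Delta\mu\in\mathfrak m\,\Delta s/s'$ and $\Delta\mu\in\mathfrak m\,\Delta s/s$, because the coefficients are sums of terms $\pm|\mu|^\tau|\mu'|^{1-\tau}$ with $0\le\tau\le1$. Hence $uu'\Delta\mu\equiv mJ$ for some $m\in\mathfrak m$, and $uu'(\Delta\mu)^2\in\mathcal N$.

Now let $a\in F_1$ be bounded, and write $a=\Phi(\mu)$ as in Lemma 6. Then
$$\Delta a=\nabla\Phi(\mu')^T\Delta\mu+D_\Phi(\mu,\mu').$$
By (K2), $uu'D_\Phi$ and $uu'(\Delta a)^2$ lie in $\mathcal N$. Also, $\pi$ annihilates $D_\Phi$ and $\partial D_\Phi=(\Delta\nabla\Phi)^T\partial\mu$. Using (14) with large $\lambda$, we conclude that

$$uu'\Delta a\equiv mJ\ \text{ for some }m\in\mathfrak m,\qquad J\Delta a\in\mathcal N. \tag{17}$$

The kernel of $\pi$ on $\mathcal A$ is generated by these $\Delta a$. Indeed, let $B$ and $B_1$ be the rings of bounded elements of $H$ and $F_1$. Torsion-free modules over the valuation ring $B_1$ are flat, so $B\otimes_{B_1}B$ embeds in $H\otimes_{F_1}H$.

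By (16), $k\equiv m_0uu'+m_1J$ with $m_0,m_1\in\mathfrak m$. From $\pi(k)=0$ we get $\pi(m_0)=0$, so (17) gives $k\equiv m_2J$ with $m_2\in\mathfrak m$. Since $\pi(J)=0$ and $\pi(\partial J)=u^2$, the condition $\pi(\partial k)=0$ gives $\pi(m_2)=0$. The second part of (17) completes the proof. □

Let $\mathcal L$ be the $\mathcal A$-module $\{g\in\mathcal A:Jg\in\mathcal N\}$. For a weight $c$ and a difference $g\in\mathfrak m$, inequality (14) gives the following rules.

**(L1)** If $cg^2\preceq Ck_0$, then $\mathfrak m\,cg\subset\mathcal L$.

**(L2)** If $cg^2\preceq\eta k_0$ for all $\eta>0$, then $cg\in\mathcal L$.

**(L3)** If $c\in\mathfrak m$ and $c\preceq Ck_0$, then $c\in\mathcal L$.

For (L3), write $c=ab'$ with, say, $a$ infinitesimal, and apply (L1) to the weight $b'$ and $g=\sqrt a$.

**Lemma 14** *Both $k_0$ and $\partial k_0$ belong to $\mathcal L$.*

*Proof* Consider an atom $ck$ of $k_0$, with weight $c$. Since $\partial c\in\mathcal Ac$, it suffices to show that $ck$ and $c\,\partial k$ lie in $\mathcal L$. If $\bar k>0$, then $c\in\mathfrak m$ and $c\preceq Ck_0$, so (L3) applies. Assume now that $\bar k=0$.

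Let $k=D_\Phi(\psi,\psi')$ be of type A. The arguments have a common standard part, and we may assume that $\Phi$ and $\nabla\Phi$ vanish there. We have $c|\Delta\psi|^2\preceq Ck_0$ and

$$k=\Delta\Phi-\nabla\Phi(\psi')^T\Delta\psi,\qquad \partial k=(\Delta\nabla\Phi)^T\partial\psi .$$

By (K2), rule (L2) covers $c\Delta\Phi$, and rule (L1) covers the other terms.

Let $k$ be of type B, with arguments $v,v'$. It is a form of degree $2N$ in $s=v^{1/N}$ and $s'$, and $\Delta s\in\mathfrak m$. Suppose first that the form vanishes on the diagonal. It is then divisible by $(\Delta s)^2$, so $k$ and $\partial k$ lie in $\sum_{i+j=2N-2}\mathfrak m\,s^is'^j\Delta s$. Since $k\succeq\eta(\Delta v)^2$, (15) and (L1) apply.

Otherwise the form is positive away from the origin, so $s$ and $s'$ are infinitesimal. It dominates a multiple of each monomial of degree $2N$. By (L3), $c$ times each monomial lies in $\mathcal L$. Both $k$ and $\partial k$ are $\mathcal A$-combinations of these monomials. □

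*Proof of Proposition 1* Put $k=D-\kappa(u,u')-uu'k_0$. By (10), (11) and (13), $k\in\mathcal W$ and $\pi(k)=0$.

We have $\partial D=(\nabla f(x)-\nabla f(y))^T\partial x$, and $A^{-1}\partial x$ has coordinates $\theta_i\xi_i+\partial\xi_i$. Since $\kappa$ has a double zero on the diagonal, $\pi(\partial k)=u^2\pi(g)$, where

$$g=\sum_i\big(\theta_i(\xi_i-\bar\xi_i)+\partial\xi_i\big)\Delta\gamma_i-k_0-\partial k_0\in\mathfrak m .$$

Here the last equation of (11) has removed the standard parts of the coefficients. By (13), (L1) and Lemma 14, $Jg\in\mathcal N$. Lemma 13 applies to $k-Jg$. Hence $k\in\mathcal N$. As $\kappa(u,u')\succeq\eta(\Delta u)^2$, it follows that $D\succeq\eta E$ for some $\eta>0$.

Finally, let $h=u\omega_j-u'\omega_j'$ be a coordinate of $\Delta\gamma_*$. Then

$$uu'(\Delta\omega_j)^2=(h-\omega_j'\Delta u)(h-\omega_j\Delta u)\succeq\tfrac12h^2-C(\Delta u)^2 .$$

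By (13), $h^2\preceq CE$. This proves (8) and completes the induction. □

### 5.4 The reformulation

We now drop the assumptions that $P$ is small and full-dimensional.

**Theorem 1** *Let $P$ be a polytope, and let $f\in\mathcal F$ be defined near $P$ and convex on $P$. Then $\{(x,\tau):x\in P,\ f(x)\le\tau\le T\}$ has a 3-block lift for every $T$. In particular, this holds for every convex analytic factorable function on $P$.*

*Proof* Passing to the affine hull, assume that $P$ is full-dimensional. The function $f$ extends holomorphically to a complex neighbourhood of $P$. A fine grid therefore divides $P$ into finitely many full-dimensional polytopes that are small in the sense of Sect. 4.2.

On each piece, apply Proposition 1 with $F=\mathbb R$ and with $X=S_*$ equal to the whole piece. This writes $D_f$ as a finite sum of weighted kernels of types A and B, evaluated at functions of $x$ and $y$. By Lemmas 4 and 5, $D_f\in\mathcal K_3$. Lemma 1 gives a lift over each piece. The required set is the convex hull of the union of these lifted sets. □

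**Theorem 2** *Suppose that each $g_j$ in (1) is analytic factorable and convex on the polytope $P$. Then (1) has an exact convex block-separable reformulation with bounded variables and at most three variables per block. It has the same objective and integer variables, and its continuous relaxation projects onto that of (1).*

*Proof* Apply Theorem 1 to each $g_j$ with $T=0$, project out $\tau$, and intersect. This gives a lift (2) of the continuous feasible set. Take the inequalities of $Q$ as global constraints. Each original variable forms a block by itself and keeps its integrality condition. Each $w_k$ forms a block with the local constraint $\operatorname{dist}(w_k,C_k)^2\le0$. This constraint function is convex and continuously differentiable, as required in [15]. □

## 6 Conclusions and future work

For analytic factorable constraints that are convex on a polytope, small blocks are always compatible with convexity. Three variables per block suffice, whatever the Hessian adjacency graph, the dimension and the order to which the curvature vanishes.

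The result does not yet give a practical preprocessing method. The compactness arguments provide neither an algorithm nor a bound on the number of blocks. The cones depend on the instance, and those from Lemmas 2 and 5 may have infinitely many boundary pieces. The squared-distance description also has no Slater point, so an implementation would need separation or projection routines for the cones themselves.

It would be useful to identify classes of models for which few and simple cones suffice. Our proof also leaves open whether factorability can be dropped, that is, whether Theorem 1 holds for every real analytic convex function.
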